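# Unbounded Benefit of Interpolation in High-Dimensional Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the $k$ nearest neighbors by an inverse power $\gamma$ of their distances gives a classifier that interpolates the data. Existing sharp analyses find that it improves on the optimal $k$NN by a small constant, and that the improvement fades as the dimension $d$ grows. We ask whether this remains true when the sample size is polynomial in $d$. For balanced problems on the sphere, we derive the limiting error and instability of interpolated-NN simultaneously for all $k$. The sample size it needs, relative to $k$NN, depends on the target only through its lowest harmonic degree $\ell$. As $d$ and $\ell$ grow, this ratio tends to $1-\gamma/\gamma_c$ below an explicit critical level $\gamma_c$ and diverges above it. Its minimum has order $\min(d,\ell)^{-1/3}$, with a constant given by the Airy function. The benefit of interpolation is therefore unbounded. In particular, there are problems on which interpolated-NN is nearly perfect while $k$NN and optimally weighted nearest neighbors, for every $k$, are close to random guessing.

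## 1 Introduction

A predictor that fits every training label can still generalize well, and nearest neighbor (NN) rules give some of the simplest examples. The inverse distance weights of Shepard (1968) interpolate by construction. Devroye et al. (1998) proved consistency for one such rule, and Belkin et al. (2018, 2019) obtained minimax rates for others. Barzilai et al. (2025) described how the untruncated rule overfits as its exponent varies.

Xing, Song and Cheng (2019, 2022) showed that interpolation can strictly help. Building on the expansions of Hall et al. (2008) and Samworth (2012), they computed the limiting risk ratio between interpolated-NN and $k$NN, each with its best $k$. The ratio depends only on $(d,\gamma)$ and is below one for small $\gamma$.

Their analysis also puts limits on the benefit. The minimal ratio tends to one as $d\to\infty$, and Samworth's optimally weighted rule (OWNN) does better still. Converted to sample sizes, their formulas never give either rule a saving above the factor $e/2\approx1.36$. They conclude that the three algorithms are nearly indistinguishable in very high dimension.

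That conclusion takes $n\to\infty$ and $k/n\to0$ first, so that all $k$ neighbors are close to the query. This requires at least exponentially many samples. Meanwhile, in the experiments of Xing et al. (2019), the two largest relative improvements occur on the two data sets of highest dimension. We therefore ask: *does the benefit of interpolation really vanish in high dimension, and if not, how large can it be?*

In this work, we answer the question for classification with a uniform design on the sphere. Let $\ell\ge1$ be the lowest harmonic degree of the target. NN classifiers start to learn at $n\asymp d^\ell$, with $k$ proportional to $n$, and interpolation rescales the learning curve by a performance ratio $\mathrm{PR}_\ell(d,\gamma)$. Our main result is that, as $\min(d,\ell)\to\infty$,
$$\inf_\gamma \mathrm{PR}_\ell(d,\gamma)\sim C_{\rm Ai}\left(\frac{d\,\ell\,(\ell+d)}{(2\ell+d)^2}\right)^{-1/3}$$
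for an explicit constant $C_{\rm Ai}$. In contrast, OWNN saves at most a factor of two. For harmonic targets, $\mathrm{PR}_\ell$ is also the limiting ratio of optimal regrets in fixed dimension. Thus the benefit is unbounded in either order of limits.

The closest high-dimensional work is by Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024), who study kernel smoothing with exponentially many samples through the random energy model. The scale $n\asymp d^\ell$ is familiar from kernel ridge regression (Ghorbani et al., 2021; Xiao et al., 2022), and $\ell$ is analogous to the information exponent of Ben Arous et al. (2021). Okamoto and Yugami (1997) observed that the best $k$ can grow linearly in $n$ for Boolean threshold concepts. Our comparison is a Pitman-type efficiency, and we evaluate it by classical turning-point methods (Olver, 1974; Szegő, 1975).

Finally, we stress that the uniform design and the class balance are real restrictions. They let us solve the model exactly, and we do not claim that it explains any particular data set.

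## 2 Interpolated Nearest Neighbors on the Sphere

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X$ uniform on the unit sphere $S^d\subset\mathbb R^{d+1}$ and $Y\in\{-1,1\}$. Put $f(x)=\mathbb E(Y\mid X=x)$. With $X_{(i)}$ the $i$th nearest neighbor of $x$, the interpolated-NN classifier is
$$\widehat g_{k,n,\gamma}(x)=\operatorname{sign}\sum_{i=1}^k\|X_{(i)}-x\|^{-\gamma}\,Y_{(i)} .$$
A tied vote is settled by a fair coin. The level $\gamma=0$ gives $k$NN, and every $\gamma>0$ interpolates. We measure performance by
$$\mathrm{Err}(k,n,\gamma)=P(\widehat g_{k,n,\gamma}(X)\ne Y),\qquad \mathrm{Regret}(k,n,\gamma)=\mathrm{Err}(k,n,\gamma)-\tfrac12\mathbb E(1-|f(X)|).$$

Expand $f=\sum_{j\ge0}f_j$ in spherical harmonics. The dimension $N_j$ of the harmonics of degree $j$ increases with $j$ and satisfies
$$N_{j+1}/N_j\ge d/(j+1),\qquad N_j\ge (d/j)^j. \tag{1}$$
For fixed $j$ we have $N_j\sim d^j/j!$. Let $P_j$ be the associated Gegenbauer polynomial, with $P_j(1)=1$.

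The angle $s$ between $x$ and $X_i$ has density $\rho(s)\propto\sin^{d-1}s$ and distribution function $F$. We use the quantile $u=F(s)$ as a coordinate, so that $X_i$ corresponds to a uniform variable $U_i$. Define
$$q_j(u)=\sqrt{N_j}\,P_j(\cos s),\qquad w_\gamma(u)=\sin^{-\gamma}(s/2).$$
The weight of $X_i$ is proportional to $w_\gamma(U_i)$, and the $q_j$ are orthonormal in $L^2[0,1]$. The Funk–Hecke formula gives, in $L^2(dx\,du)$,
$$m_x(u):=\mathbb E(Y_i\mid U_i=u)=\sum_j f_j(x)\,N_j^{-1/2}q_j(u). \tag{2}$$

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density. Positive constants $c,C$ may change from line to line.

## 3 Quantification of the Benefit in High Dimension

### 3.1 Model Assumptions

We always assume A.1 and A.2. Assumptions A.3 and A.4 describe two alternative regimes.

- **A.1** $X$ is uniform on $S^d$, $d\ge4$, and $0\le\gamma\le(d-1)/2$.
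- **A.2** For some $\ell\ge1$, $f_j=0$ for all $j<\ell$.
- **A.3** (Growing dimension) $d\to\infty$ and $\ell=o(\sqrt d)$. For a constant $C_0$, $N_\ell/C_0\le n\le C_0\,\ell N_\ell$ and $\gamma\le C_0\sqrt{d\ell}$.
- **A.4** (Fixed dimension) $d,\ell,\gamma,f$ are fixed and $n\to\infty$. Moreover $f=f_\ell$, and its gradient does not vanish on $\{f=0\}$.
- **A.5** (Alignment) $f\cdot f_\ell\ge0$ almost everywhere.

For $\ell=1$, A.2 only says that the classes are balanced. Assumption A.3 requires no smoothness and allows $f$ to vary with $d$. An example for A.4 is $f(x)=P_\ell(x_1)$. We need A.5 only to optimize over $k$ under A.3. The range of $\gamma$ in A.1 contains the range $\gamma<d/3$ of Xing et al. (2019).

### 3.2 Main Theorems

The correlation between the truncated weights and the signal is
$$r(\gamma,u)=\frac{\int_0^u w_\gamma\, q_\ell}{\big(\int_0^u w_\gamma^2\big)^{1/2}},\qquad r(\gamma,0)=0 .$$
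Since $r(\gamma,u)^2\le\int_0^uq_\ell^2$, it is continuous on $[0,1]$. It is positive for small $u>0$. Let $u_\gamma$ maximize $r(\gamma,\cdot)$, and define the efficiency and the performance ratio by
$$\mathrm{eff}(\gamma)=r(\gamma,u_\gamma)^2\in(0,1],\qquad \mathrm{PR}_\ell(d,\gamma)=\frac{\mathrm{eff}(0)}{\mathrm{eff}(\gamma)} .$$
These quantities depend on $f$ only through $\ell$. The rest of the target enters through the curve
$$\mathcal L_f(\tau)=\tfrac12-\mathbb E\Big[f(X)\big(\Phi(\tau f_\ell(X))-\tfrac12\big)\Big].$$

**Theorem 1.** *(i) Under A.3, uniformly in $f$, $\gamma$ and $1\le k\le n$,*
$$\mathrm{Err}(k,n,\gamma)=\mathcal L_f(\tau)+o(1),\qquad \tau=\sqrt{n/N_\ell}\;r(\gamma,k/n).$$

*(ii) Under A.4, with $\nu$ the density of $f(X)$ near zero,*
$$n\min_{1\le k\le n}\mathrm{Regret}(k,n,\gamma)\to\frac{\nu(0)N_\ell}{2\,\mathrm{eff}(\gamma)} .$$

**Corollary 2.** *(i) Under A.3 and A.5,*
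$$\min_k\mathrm{Err}(k,n,\gamma)=\mathcal L_f\Big(\sqrt{n\,\mathrm{eff}(\gamma)/N_\ell}\Big)+o(1),$$
*and $k=\lceil nu_\gamma\rceil$ attains this value. Hence optimal interpolated-NN with $\lceil n\,\mathrm{PR}_\ell(d,\gamma)\rceil$ samples matches optimal $k$NN with $n$ samples up to $o(1)$, provided both sizes satisfy A.3.*

*(ii) Under A.4,*
$$\frac{\min_k\mathrm{Regret}(k,n,\gamma)}{\min_k\mathrm{Regret}(k,n,0)}\to\mathrm{PR}_\ell(d,\gamma).$$

The proofs are in Appendix B. It remains to evaluate the ratio. Define
$$D=\frac{d\,\ell\,(\ell+d)}{(2\ell+d)^2},\qquad \gamma_c=\frac{2d\sqrt{\ell(\ell+d)}}{(\sqrt\ell+\sqrt{\ell+d})^2}.$$
We always have $\frac29\min(d,\ell)\le D\le\min(d,\ell)$. If $\ell\ll d$, then $D\sim\ell$ and $\gamma_c\sim2\sqrt{d\ell}$. If $\ell\gg d$, then $D\sim d/4$ and $\gamma_c\sim d/2$.

Let $h_\ell$ be the orthonormal Hermite polynomial for $\varphi$. With $\mathrm{Ai}$ the Airy function, set
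$$A=\max\mathrm{Ai}=\max|\mathrm{Ai}|,\qquad B=\sup_{a>0,\ T\in\mathbb R}\sqrt{2a}\int_0^\infty e^{-av}\mathrm{Ai}(v-T)\,dv .$$

**Theorem 3.** *(i) For every $d$ and $\ell$, $\mathrm{PR}_\ell(d,\gamma)<1$ for all small $\gamma>0$. The benefit persists as $d\to\infty$ with $\ell$ fixed: for $\lambda\ge0$,*
$$\mathrm{eff}(2\lambda\sqrt d)\to\mathrm{eff}_\infty(\lambda):=\left(\sup_z\frac{\int_z^\infty e^{\lambda t}h_\ell(t)\varphi(t)\,dt}{\big(\int_z^\infty e^{2\lambda t}\varphi(t)\,dt\big)^{1/2}}\right)^2,$$
*and $\mathrm{eff}_\infty(\lambda)>\mathrm{eff}_\infty(0)>0$ for all small $\lambda>0$.*

*(ii) Let $\min(d,\ell)\to\infty$. If $\gamma/\gamma_c\to\theta\in[0,1)$, then $\mathrm{PR}_\ell(d,\gamma)\to1-\theta$. If $\liminf\gamma/\gamma_c>1$, then $\mathrm{PR}_\ell(d,\gamma)\to\infty$.*

*(iii) We have $0<B<\infty$ and, as $\min(d,\ell)\to\infty$,*
$$\inf_{0\le\gamma\le(d-1)/2}\mathrm{PR}_\ell(d,\gamma)\sim\frac{2A^2}{B^2}\,D^{-1/3}.$$
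*Any levels that attain this order satisfy $\gamma\sim\gamma_c$.*

The proof is in Appendix C. Informally, the signal carried by the $i$th neighbor decays like $i^{-1/2}$ across about $D^{1/3}$ dyadic blocks of ranks, so these blocks are equally informative. An unweighted vote is dominated by its last block. At the level $\gamma_c$, the weights also decay like $i^{-1/2}$ on this range, and all the blocks contribute.

**Remark 1.** Take $\ell\gg d\gg1$ in Corollary 2(ii). The regret ratio for these smooth problems is $1-2\gamma/d+o(1)$ when $\gamma/d$ stays away from $1/2$, and its minimum has order $d^{-1/3}$. The ratio of Xing et al. (2019) does not govern this case. Their bias coefficient is proportional to $\Delta f$, which here vanishes on the decision boundary, and the best $k$ has order $n$, outside their range.

**Remark 2.** In the polynomial regime, the benefit belongs to classification alone. Let $\widehat f=\sum W_iY_i$, with nonnegative distance-based weights summing to one. By (2),
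$$\mathbb E[\widehat f(X)f(X)]=\sum_{j\ge1}\|f_j\|_2^2\;\mathbb E\sum_iW_iP_j(\langle X,X_i\rangle).$$
Laplace's integral for $P_j$ gives $|P_j(t)|\le|t|+d^{-1/2}$ for $j\ge1$. If $\log n=o(d)$, then $\mathbb E\max_i|\langle X,X_i\rangle|\to0$, so the MSE is at least $\|f\|_2^2-o(1)$. The weighted vote can recover the sign of $f$ long before it recovers its size.

### 3.3 Statistical Stability

The classification instability $\mathrm{CIS}_{k,n}(\gamma)$ of Sun et al. (2016) is the probability that two copies of the classifier, trained on independent samples, disagree at $X$. It is governed by the same ratio.

**Theorem 4.** *(i) Under A.3, with $\tau$ and the uniformity as in Theorem 1,*
$$\mathrm{CIS}_{k,n}(\gamma)=2\,\mathbb E\big[\Phi(\tau f_\ell(X))\,\Phi(-\tau f_\ell(X))\big]+o(1).$$

*(ii) Under A.4, if $k_\gamma$ minimizes $\mathrm{Regret}(k,n,\gamma)$, then*
$$\left(\frac{\mathrm{CIS}_{k_\gamma,n}(\gamma)}{\mathrm{CIS}_{k_0,n}(0)}\right)^2\to\mathrm{PR}_\ell(d,\gamma).$$

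The proof is in Appendix B. In particular, the saving in Corollary 2(i) costs nothing in stability.

### 3.4 Connection with OWNN and the U-Shaped Curve

OWNN gives the $i$th neighbor the weight
$$W_i=\int_{(i-1)/k}^{i/k}\Omega_d(v)\,dv,\qquad \Omega_d(v)=(1+d/2)(1-v^{2/d}),\qquad i\le k.$$
In growing dimension, OWNN with $n$ samples is no better than $k$NN with $2n$ samples.

**Theorem 5.** *Under A.3 and A.5, uniformly in $1\le k\le n$, the error of OWNN is at least $\mathcal L_f\big(\sqrt{2n\,\mathrm{eff}(0)/N_\ell}\big)-o(1)$.*

The proof is in Appendix D. For large $\ell$, interpolated-NN is therefore more efficient than OWNN at every fixed $\gamma/\gamma_c\in(1/2,1)$. This reverses the ordering found in fixed dimension.

Xing et al. (2019) related their U-shaped curve in $\gamma$ to double descent. Theorem 3 gives the limiting shape in our model: a straight descent from one to zero, followed by divergence immediately after $\gamma_c$.

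## 4 Examples

### 4.1 Degree One

For $\ell=1$, the integrals in Theorem 3(i) are elementary:
$$\mathrm{eff}_\infty(\lambda)=\sup_z\ e^{-\lambda^2}\,\frac{[\varphi(z-\lambda)+\lambda\Phi(\lambda-z)]^2}{\Phi(2\lambda-z)} .$$
At $\lambda=0$ this is the optimization behind the 27% rule of Kelley (1939). The best $k$NN uses $k\approx0.27n$ and has efficiency about $0.405$. The choice $\lambda=0.65$, $z=0.3$ gives about $0.485$. So even for a halfspace, the level $\gamma=1.3\sqrt d$ saves about one sixth of the sample as $d\to\infty$.

### 4.2 A Separation from $k$NN and OWNN

Arrange $\ell\lfloor(d+1)/\ell\rfloor$ of the coordinates in an array $(x_{a,j})$ with $\ell$ columns. Consider the noiseless labels
$$Y=\operatorname{sign}\Pi(X),\qquad \Pi(x)=\sum_a\prod_{j=1}^\ell x_{a,j}.$$

**Corollary 6.** *For every $\varepsilon>0$ there is an $\ell$ such that the following holds for all large $d$, with some $n\asymp d^\ell$ and $\gamma\asymp\sqrt d$. Interpolated-NN with $k=\lceil nu_\gamma\rceil$ has error at most $\varepsilon$. Both $k$NN and OWNN have error at least $1/2-\varepsilon$ for every $1\le k\le n$.*

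The proof is in Appendix E.

## 5 Conclusion

The benefit of interpolation need not vanish in high dimension. For balanced, aligned targets on the sphere, it is described by one ratio that covers accuracy and stability, and the best saving has order $\min(d,\ell)^{1/3}$. The gain comes from the power-law shape of the weights, which collects weak evidence from many scales of ranks. The exact fit at the training points is a by-product of that shape. It would be of interest to know how the critical level and the exponent $1/3$ change for anisotropic designs.

# Appendix

Section A gives a normal approximation for the vote at one query. Section B deduces Theorem 1, Corollary 2 and Theorem 4. Sections C, D and E prove Theorem 3, Theorem 5 and Corollary 6.

## A Preliminary Proposition

We use the Berry–Esseen theorem in the following form (Petrov, 1975, Chapter V). If $\xi_i$ are independent and centered, with total variance one, and $2<p\le3$, then the distribution function of their sum is within $C\sum\mathbb E|\xi_i|^p$ of $\Phi$.

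Let $(U_i,Y_i)$ be i.i.d., with $U_i$ uniform on $[0,1]$, $Y_i=\pm1$ and $\mathbb E(Y_i\mid U_i)=m(U_i)$. Let $w\in L^2$ be positive and nonincreasing. Write
$$\widehat w_u=\frac{w1_{[0,u]}}{\|w1_{[0,u]}\|_2},\qquad \mu=\sqrt n\,\|m\|_2,\qquad \kappa_p=\sup_{0<u\le1}\frac{u^{-1}\int_0^uw^p}{(u^{-1}\int_0^uw^2)^{p/2}}.$$
Since $w$ is nonincreasing,
$$\langle\widehat w_u,\widehat w_v\rangle=\Big(\int_0^uw^2\Big/\int_0^vw^2\Big)^{1/2}\ge\sqrt{u/v}\qquad(u\le v). \tag{3}$$
Let $Q_k$ be the probability that the vote $\sum_{i\le k}w(U_{(i)})Y_{(i)}$ predicts $+1$.

**Proposition 7.** *(a) For $2<p\le3$,*
$$\big|Q_k-\Phi(\sqrt n\langle m,\widehat w_{k/n}\rangle)\big|\le C\big(\kappa_pk^{1-p/2}+\mu k^{-1/4}\big).$$

*(b) For $0<v\le1$,*
$$|Q_k-\tfrac12|\le\Big(n\int_0^vm^2\Big)^{1/2}+\frac{k}{nv}.$$
*Part (b) also holds for rank-based weights on the first $k$ neighbors.*

*Proof.* (a) Put $U=U_{(k+1)}$, with $U=1$ if $k=n$, and $Z=k/(nU)$. The beta law of $U$ gives $\mathbb EZ=1$, and $\operatorname{Var}Z\le1/(k-1)$ for $k\ge2$. Hence, for all $k$,
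$$\mathbb E|Z-1|\le2k^{-1/2}. \tag{4}$$

Following Chaudhuri and Dasgupta (2014), condition on $U$. After division by $(U^{-1}\int_0^Uw^2)^{1/2}$, the vote is a sum of $k$ i.i.d. variables $\xi$ with
$$\mathbb E\xi^2=1,\qquad \mathbb E|\xi|^p\le\kappa_p,\qquad \bar\xi:=\mathbb E\xi=U^{-1/2}\langle m,\widehat w_U\rangle. \tag{5}$$
The conditional probability of predicting $+1$ is within $C(\kappa_pk^{1-p/2}+|\bar\xi|)$ of $\Phi(\sqrt k\,\bar\xi)$. For $|\bar\xi|\le1/2$ this follows from Berry–Esseen, since the variance is $1-\bar\xi^2$. Otherwise it is trivial. Averaging over $U$ gives $\mathbb E\bar\xi^2\le\mu^2/k$.

Finally, $\sqrt k\,\bar\xi=\sqrt n\langle m,\sqrt Z\,\widehat w_U\rangle$, and (3) gives
$$\|\sqrt Z\,\widehat w_U-\widehat w_{k/n}\|_2^2\le Z+1-2\min(Z,1)=|Z-1|.$$
Cauchy–Schwarz and (4) finish the proof.

(b) Given the $U_i$, Pinsker's inequality bounds the total variation distance between the first $k$ labels and independent fair signs by $(\sum_{i\le k}m(U_{(i)})^2)^{1/2}$. With fair signs, the prediction is $+1$ with probability $1/2$. On $\{U_{(k)}\le v\}$, the sum is at most $\sum_{i\le n}m(U_i)^21\{U_i\le v\}$, whose mean is $n\int_0^vm^2$. Markov's inequality gives $P(U_{(k)}>v)\le k/(nv)$. ∎

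## B Proofs of Theorem 1, Corollary 2 and Theorem 4

Let $Q_k(x)$ be the probability of predicting $+1$ at $x$. Then
$$\mathrm{Err}=\tfrac12-\mathbb E\big[f(X)(Q_k(X)-\tfrac12)\big],\qquad \mathrm{CIS}=2\,\mathbb E\big[Q_k(X)(1-Q_k(X))\big]. \tag{6}$$

### B.1 Growing Dimension

Put $\alpha=n/N_\ell$. By (1) and A.3,
$$e^{C\ell}n^{-c}\to0\quad\text{for all fixed }c,C>0. \tag{7}$$

*Step 1: higher degrees are negligible.* Write $m_x=f_\ell(x)N_\ell^{-1/2}q_\ell+\widetilde m_x$. From (1), (2) and $\|f\|_2\le1$,
$$n\,\mathbb E\|m_X\|_2^2\le\alpha\le C_0\ell,\qquad n\,\mathbb E\|\widetilde m_X\|_2^2\le\frac n{N_{\ell+1}}\le\frac{C_0\ell(\ell+1)}d\to0. \tag{8}$$

*Step 2: $\kappa_3\le e^{C\ell}$.* Normalize the weights as $w=(1-\cos s)^{-\gamma/2}$, so that $w(1/2)=1$. The variable $(1-\cos s)/2$ is $\mathrm{Beta}(d/2,d/2)$. Therefore
$$\Lambda(t):=\log\mathbb E(1-\cos s)^{-t}=\log\Gamma(d/2-t)-\log\Gamma(d-t)-t\log2+\text{const}.$$
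We have $\Lambda(-1)=\Lambda(0)=0$ and $0\le\Lambda''\le C/d$ on $[-1,d/4]$. So $\Lambda(t)\le Ct(t+1)/d$ on $[0,d/4]$. Taking $t=3\gamma/2$ gives
$$\int_0^1w^3\le e^{C\ell}. \tag{9}$$

The variable $\zeta=-\log(1-\cos s)$ has a log-concave density. Hence its overshoot $\zeta-z$, given $\zeta\ge z$, is stochastically nonincreasing in $z$. For $u\le1/2$, the ratio defining $\kappa_3$ is thus at most
$$u^{-1}\int_0^u(w/w(u))^3\le2\int_0^{1/2}w^3.$$
For $u>1/2$, its numerator is at most $2\int_0^1w^3$ and its denominator is at least $2^{-3/2}$. The claim follows from (9).

*Step 3: approximation for every $k$.* We show that, uniformly,
$$\mathbb E\,|Q_k(X)-\Phi(\tau f_\ell(X))|\to0. \tag{10}$$
For $k>\sqrt n$, this follows from Proposition 7(a) with $p=3$, Step 2, (7) and (8).

For $k\le\sqrt n$, take $v=n^{-1/4}$. A spherical harmonic $q$ of degree $\ell$ satisfies $\|q\|_4\le3^{\ell/2}\|q\|_2$ (Beckner, 1992). Hence
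$$\tau^2\le\alpha\int_0^vq_\ell^2\le\alpha\,3^\ell\sqrt v\to0. \tag{11}$$
Proposition 7(b), (8) and (11) also give $\mathbb E|Q_k(X)-\frac12|\to0$. This proves (10). Theorems 1(i) and 4(i) now follow from (6).

*Step 4: optimizing $k$.* The function $\mathcal L_f$ is 1-Lipschitz, and it is nonincreasing under A.5. This gives the lower bound in Corollary 2(i). For the upper bound, take $k=\lceil nu_\gamma\rceil$. If $k\le\sqrt n$, both $\tau$ and $\sqrt{\alpha\,\mathrm{eff}(\gamma)}$ tend to zero as in (11). Otherwise, (3) shows that they differ by at most $\sqrt{2\alpha/k}\to0$. ∎

### B.2 Fixed Dimension

By A.4 and the coarea formula, $\nu$ is continuous and positive near zero. Choose $p\in(2,3]$ with $p\gamma<d$. Since $w_\gamma(u)\asymp u^{-\gamma/d}$, we have $\kappa_p<\infty$.

Here $m_x=f(x)N_\ell^{-1/2}q_\ell$. So $Q_k(x)=G(f(x))$ for a function $G=G_{k,n}$ on $[-1,1]$ with $G(-a)=1-G(a)$, and
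$$\mathrm{Regret}=\mathbb E\big[|f(X)|\,G(-|f(X)|)\big].$$

Suppose that $k/n\to u\in[0,1]$ along a subsequence, and write $r=r(\gamma,u)$. For fixed $t$,
$$G(t/\sqrt n)\to\Phi(tr/\sqrt{N_\ell}).$$
This follows from Proposition 7(a) if $u>0$, and from Proposition 7(b) with $v=\sqrt{k/n}$ if $u=0$. Fatou's lemma gives
$$\liminf n\,\mathrm{Regret}\ge\nu(0)\int_{\mathbb R}|t|\,\Phi(-|t|r/\sqrt{N_\ell})\,dt. \tag{12}$$
The right side is $\nu(0)N_\ell/(2r^2)$ if $r>0$, and infinite otherwise.

Now let $r>0$. Outside an event of probability $Ce^{-cn}$, we have $r(\gamma,U_{(k+1)})\ge r/2$. When $f(x)=a>0$, the mean in (5) is then at least $ca$. The Marcinkiewicz–Zygmund inequality bounds the $p$th central absolute moment of the normalized vote by $Ck^{p/2}$. By Markov's inequality,
$$G(-a)\le C(a\sqrt n)^{-p},\qquad 0<a\le1.$$
Queries with $|f(X)|$ above a fixed positive number thus contribute $O(n^{-p/2})=o(1/n)$. Near zero, dominated convergence applies because $p>2$. Using $\int\Phi(t)\Phi(-t)\,dt=\pi^{-1/2}$, we obtain
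$$n\,\mathrm{Regret}\to\frac{\nu(0)N_\ell}{2r^2},\qquad \sqrt n\,\mathrm{CIS}\to\frac{2\nu(0)\sqrt{N_\ell}}{r\sqrt\pi}. \tag{13}$$

Apply (13) to $k=\lceil nu_\gamma\rceil$ and (12) to a minimizer $k_\gamma$. Every limit point of $k_\gamma/n$ must then maximize $r(\gamma,\cdot)$. Theorem 1(ii), Corollary 2(ii) and Theorem 4(ii) follow from (13). ∎

## C Proof of Theorem 3

### C.1 Brief Summary

Put $b=(d-1)/2$ and $K=\ell+b$. By the Gegenbauer equation, $\psi(s)=\sin^bs\,P_\ell(\cos s)$ solves
$$\psi''+\Big(K^2-\frac{b(b-1)}{\sin^2s}\Big)\psi=0. \tag{14}$$
The quantity $r(\gamma,u)$ is the cosine of the angle, in $L^2(ds)$, between $\psi$ and the envelope
$$\omega\ \propto\ \sin^bs\,\sin^{-\gamma}(s/2)\,1\{F(s)\le u\}\ \propto\ \sin^{b-\gamma}(s/2)\cos^b(s/2)\,1\{F(s)\le u\}.$$
This envelope is log-concave because $\gamma\le b$.

Step 1 rescales around the turning point of (14). Steps 2 and 3 bound $\psi$ and $\omega$ on the whole interval. Steps 4–6 treat levels below, above and near $\gamma_c$, which proves (ii) and (iii). Step 7 proves (i). In Steps 1–6, limits are taken as $\min(d,\ell)\to\infty$.

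### C.2 Details

*Step 1: rescaling.* Define $s_0\in(0,\pi/2)$ by $\sin s_0=\sqrt{b(b-1)}/K$, and put
$$\delta=(2K^2\cot s_0)^{-1/3},\qquad M=\delta b\cot s_0,\qquad \gamma_0=\frac{2b\cos s_0}{1+\cos s_0}\le b .$$
Since $\cos^2s_0=(\ell^2+2b\ell+b)/K^2\sim4D/d$, direct calculation gives
$$M^3\sim D,\qquad \gamma_0\sim\gamma_c,\qquad \sin s_0\cos s_0\sim2M^2\delta .$$

Write $s=s_0+\delta t$. Let $t_*$ correspond to $s=\pi/2$, and $T$ to the cutoff $F^{-1}(u)$. For $|t|\le M^2$ and large $M$, both $\sin s/\sin s_0$ and $\cos s/\cos s_0$ lie within $0.6|t|/M^2$ of one.

The function $y(t)=\mathrm{Ai}(0)\psi(s)/\psi(s_0)$ solves $y''+Vy=0$, where
$$V(0)=0,\qquad V'(t)=\frac{\cos s}{\cos s_0}\cdot\frac{\sin^3s_0}{\sin^3s}.$$
Step 2 shows that $\psi(s_0)>0$. The potential $V$ increases up to $t_*$, and $y$ is even or odd about $t_*$.

Let $\vartheta=\gamma/\gamma_0$. The logarithmic derivative in $t$ of the untruncated envelope is the nonincreasing function
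$$\sigma(t)=M\Big(\frac{\cot s}{\cot s_0}-\vartheta\,\frac{\cot(s/2)}{\cot(s_0/2)}\Big).$$
For $|t|\le M^2$ we thus have
$$V(t)=t\big(1+O(|t|/M^2)\big),\qquad \sigma(t)=M\big(1-\vartheta+O((1+\vartheta)|t|/M^2)\big). \tag{15}$$

With all integrals taken in $t$, define
$$J(\gamma,T)=\frac{\int y\,\omega}{\|\omega\|_2},\qquad J(\gamma)=\max_TJ(\gamma,T).$$
Then $\mathrm{eff}(\gamma)=J(\gamma)^2/\|y\|_2^2$ and $\mathrm{PR}_\ell(d,\gamma)=J(0)^2/J(\gamma)^2$.

*Step 2: the signal.* Near the left endpoint, $y>0$ and $y'/y\to+\infty$. Since $V\le0$ for $t\le0$, the function $y$ is positive, increasing and convex there. For $t\le-1$ and large $M$,
$$(y'/y)'=-V-(y'/y)^2\ge\tfrac12-(y'/y)^2,$$
so $y'/y$ cannot fall below $1/2$. Hence
$$0<y(t)\le Ce^{t/2}\qquad(t\le0). \tag{16}$$

Convexity gives $y'(-1)\le y(0)$, and the equation then bounds $y'(0)$. Every subsequence therefore has a further subsequence converging in $C^1$ on compact sets. The limit solves $y''+ty=0$, is bounded on $t\le0$, and equals $\mathrm{Ai}(0)$ at zero. Thus
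$$y(t)\to\mathrm{Ai}(-t)\quad\text{in }C^1\text{ on compact sets}. \tag{17}$$

On $(0,t_*]$, Sonin's function $\mathcal E=y^2+y'^2/V$ is nonincreasing, because $\mathcal E'=-y'^2V'/V^2$. For fixed $t\ge1$, it converges to $\mathrm{Ai}(-t)^2+\mathrm{Ai}'(-t)^2/t=O(t^{-1/2})$. Consequently
$$\mathcal E(t)\to0\quad\text{whenever }t\to\infty\text{ together with }M,\quad t\le t_*. \tag{18}$$

On a subinterval of $[t,t_*]$, integration by parts gives
$$\int y=-\Big[\frac{y'}V\Big]-\int\frac{y'V'}{V^2}.$$
Since $|y'|\le\sqrt{\mathcal E(t)V}$ there, this is at most $4\sqrt{\mathcal E(t)/V(t)}$ in absolute value. Put $I_t=[t,2t_*-t]$. By symmetry about $t_*$,
$$\sup_{I_t}|y|\le\sqrt{\mathcal E(t)},\qquad \Big|\int_Iy\Big|\le8\sqrt{\mathcal E(t)/V(t)}\quad\text{for every interval }I\subset I_t. \tag{19}$$
Combining (16)–(19),
$$\sup|y|\to A,\qquad \Big|\int_Iy\Big|\le C\quad\text{for every interval }I. \tag{20}$$

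*Step 3: the envelope.* Normalize $\max\omega=1$. Let $t_\omega\le t_*$ be the mode, and put $L=\int\omega^2$. The interval $\{\omega\ge e^{-1}\}$ has length at most $e^2L<8L$. Log-concavity then gives
$$\omega(t)\le\exp\big(1-|t-t_\omega|/(8L)\big). \tag{21}$$
Every level set $\{\omega>z\}$ is an interval. Integrating over $z\in(0,1)$, we get for every interval $I$
$$\Big|\int_Iy\,\omega\Big|\le\sup_{\text{intervals }I'\subset I}\Big|\int_{I'}y\Big|. \tag{22}$$
From (20)–(22),
$$|J(\gamma,T)|\le C\min(L^{1/2},L^{-1/2}). \tag{23}$$

*Step 4: below the critical level.* Let $\vartheta\to\theta\in[0,1)$. We claim that
$$M\,J(\gamma)^2\to\frac{2A^2}{1-\theta}. \tag{24}$$

For the lower bound, fix $T$ with $\mathrm{Ai}(-T)=A$. By (15), $\omega(T-v/M)\to e^{-(1-\theta)v}$ for $v\ge0$. By log-concavity, these functions are dominated by $e^{-(1-\theta)v/2}$. With (17) and (20),
$$M\int y\,\omega\to\frac A{1-\theta},\qquad ML\to\frac1{2(1-\theta)},$$
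which gives the lower bound.

For the upper bound, fix a small $\epsilon>0$ and put $t_1=\epsilon M^2$. By (15) and monotonicity, $\sigma\ge\sigma_1:=(1-\theta-C\epsilon)M>0$ on $t\le2t_1$. There are two cases.

Suppose $T\le2t_1$. Then $\int_{-\infty}^t\omega\le\omega(t)/\sigma_1$ for $t\le T$. Multiplying by $2\omega(t)$ and integrating gives $(\int\omega)^2\le2L/\sigma_1$. By (20),
$$J(\gamma,T)^2\le\frac{2A^2+o(1)}{\sigma_1}.$$

Suppose $T>2t_1$. Then $\omega(t)\le e^{-\sigma_1(2t_1-t)}$ for $t\le2t_1$. Also $\omega(2t_*-t)\le\omega(t)$ for $t\le t_*$. So the integral of $\omega$ outside $I_{t_1}$ is at most $2e^{-\sigma_1t_1}/\sigma_1$. By (22), (19), (18) and $V(t_1)\ge t_1/2$, the integral of $y\omega$ over $I_{t_1}$ is $o(1/M)$. Moreover, $t_\omega\ge2t_1$ and $\sigma\le\sigma(0)\le M$ on $[0,t_\omega]$, so $L\ge e^{-2}/M$. Hence $J(\gamma,T)^2=o(1/M)$, uniformly in such $T$.

Letting $\epsilon\to0$ proves (24). In particular $J(0)^2\sim2A^2/M$, and so $\mathrm{PR}_\ell(d,\gamma)\to1-\theta$.

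*Step 5: above the critical level.* Let $\liminf\vartheta>1$. For small $\epsilon$ and $t_1=\epsilon M^2$, (15) gives $\sigma\le-cM$ on $t\ge-2t_1$. By Cauchy–Schwarz and (20),
$$|J(\gamma,T)|\le\|y1_{\{t\le-t_1\}}\|_2+\frac{C}{\|\omega\|_2}\int_{t>-t_1}\omega .$$
The first term is at most $Ce^{-t_1/2}$ by (16). The second vanishes unless $T>-t_1$. In that case its integral is at most $\omega(-t_1)/(cM)$, while integration over $[-2t_1,-2t_1+1]$ gives $\|\omega\|_2\ge\omega(-t_1)e^{cM(t_1-1)}$. Thus $J(\gamma)\le Ce^{-cM^2}$ and $\mathrm{PR}_\ell(d,\gamma)\to\infty$. This proves (ii).

*Step 6: the optimal level.* Suppose that $\sigma(0)=M(1-\vartheta)\to a\in(0,\infty)$ and $T\to T_\infty\in\mathbb R$. By (15), $\sigma\to a$ uniformly on compact sets. So $\omega(T-v)\to e^{-av}$ for $v\ge0$, with an exponential dominating function. By (17) and (20),
$$J(\gamma,T)\to\sqrt{2a}\int_0^\infty e^{-av}\mathrm{Ai}(v-T_\infty)\,dv. \tag{25}$$
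Every pair $(a,T_\infty)$ is realized by $\gamma=\gamma_0(1-a/M)$ and $T=T_\infty$. Hence $\liminf\sup_\gamma J(\gamma)\ge B$. The choice $T_\infty=0$ shows that $B>0$, and (23) shows that $B<\infty$.

Conversely, take any sequence with $J(\gamma,T)\to J_\infty>0$. Steps 4 and 5 force $\vartheta\to1$, and (23) keeps $L$ between two positive constants.

The mode $t_\omega$ is bounded. Otherwise, along a subsequence, (16), (18) and (19) would give $y\to0$ uniformly on each window $[t_\omega-R,t_\omega+R]$. Then (20) and (21) would give $J\to0$.

By (15), $\sigma=\sigma(0)+o(1)$ uniformly on compact sets. Since $t_\omega$ is a mode and is not the left endpoint, $\sigma(t_\omega)\ge0$. If $\sigma(t_\omega)\to0$ along a subsequence, then $\omega\to1$ on every window $[t_\omega-R,t_\omega]$ and $L\to\infty$, which is impossible. So $\sigma(t_\omega)$ is bounded away from zero, and this forces $t_\omega=T$. Now $L\le1/(2\sigma(T))$ bounds $\sigma(T)$ from above.

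Therefore (25) applies along a subsequence, and $J_\infty\le B$. We have shown that $\sup_\gamma J(\gamma)\to B$, and that $J(\gamma)$ can stay away from zero only if $\gamma\sim\gamma_c$. Together with $J(0)^2\sim2A^2/M$ and $M^3\sim D$, this proves (iii).

*Step 7: mild interpolation.* Fix $d$ and $\ell$, and put
$$\chi(s)=\rho(s)^{-1/2}\int_0^sP_\ell(\cos s')\rho(s')\,ds'.$$
By the Gegenbauer equation, $\chi$ is a positive multiple of $\sin^{b+1}s\,P_\ell'(\cos s)$. It therefore solves (14) with $b(b+1)$ in place of $b(b-1)$.

Let $s_1\le\pi/2$ be its first positive critical point. As in Step 2, $s_1$ lies beyond the turning point. Sonin's function and symmetry then give $|\chi|\le\chi(s_1)$ everywhere. Now
$$r(0,F(s))=\sqrt{N_\ell}\,\chi(s)\sqrt{\rho(s)/F(s)},$$
and $\rho/F$ is nonincreasing because $\rho$ is log-concave. So we may choose the maximizer $u_0\le F(s_1)$.

Since $\chi>0$ on $(0,s_1]$, the function $q_\ell$ is strictly decreasing on $(0,u_0)$. So is $\log w_1$. Chebyshev's covariance inequality gives
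$$\partial_\gamma r(\gamma,u_0)\big|_{\gamma=0}=\sqrt{u_0}\,\operatorname{Cov}\big(q_\ell(U_1),\log w_1(U_1)\mid U_1\le u_0\big)>0.$$
This proves the first claim in (i).

Now let $d\to\infty$ with $\ell$ fixed and $\gamma=2\lambda\sqrt d$. For $u\in(0,1)$, we have $\sqrt d\cos F^{-1}(u)\to z:=\Phi^{-1}(1-u)$. The classical Gegenbauer-to-Hermite limit gives $q_\ell(u)\to h_\ell(z)$, and the weights normalized as in (9) converge to $e^{\lambda z}$. Both limits hold in $L^2[0,1]$: the first because all norms equal one, and the second by (9).

Hence $r(\gamma,\cdot)$ converges uniformly away from $u=0$. The bound $r^2\le\int_0^uq_\ell^2$ extends this to $[0,1]$. This gives the formula for $\mathrm{eff}_\infty$, which is positive because $h_\ell(z)>0$ for large $z$.

A limit point $\bar u$ of the maximizers $u_0$ maximizes the limiting correlation at $\lambda=0$, so $\bar u>0$. On the corresponding range of $z$, the polynomial $h_\ell$ is nondecreasing and nonconstant. Its covariance with $z$ on that range is positive, and the same differentiation gives $\mathrm{eff}_\infty(\lambda)>\mathrm{eff}_\infty(0)$ for small $\lambda>0$. ∎

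**Remark 3.** If $\ell\le d$, then $t_*\le\cot s_0/\delta=O(M^2)$, so $\|y\|_2^2=O(M^2)$. Thus $\mathrm{eff}(0)\ge c/\ell$, by (24) for large $\ell$ and by (i) for bounded $\ell$. The range of $n$ in A.3 therefore includes the scale $N_\ell/\mathrm{eff}(0)$ at which $k$NN learns.

## D Proof of Theorem 5

For $k\le\sqrt n$, Proposition 7(b) shows, as in Section B.1, that the error is $1/2+o(1)$. This suffices because $\mathcal L_f(0)=1/2$ and $\mathcal L_f$ is nonincreasing.

Let $k>\sqrt n$. Put $a_i=W_i/\|W\|_2$ and $a_{k+1}=0$. Since $\Omega_d(v)\le2\log(1/v)$ and $\|W\|_2\ge k^{-1/2}$, we have $a_1\le Ck^{-1/2}\log k$. By (7), $a_1(1+\sqrt\alpha)\to0$.

*Step 1: normal approximation.* Condition on all the $U_i$, and write $\mathbf m=(m_x(U_{(i)}))_{i\le k}$. The vote $\sum a_iY_{(i)}$ has variance between $1-a_1^2\|\mathbf m\|_2^2$ and $1$. The probability of predicting $+1$ is therefore within $Ca_1(1+\|\mathbf m\|_2)$ of $\Phi(\sum a_i\mathbf m_i)$. This follows from Berry–Esseen if $a_1\|\mathbf m\|_2\le1/2$, and is trivial otherwise.

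By (8), this error and the contribution of $\widetilde m_X$ to $\sum a_i\mathbf m_i$ both tend to zero in mean. So the error of OWNN is
$$\mathbb E\,\mathcal L_f(\widehat\tau)+o(1),\qquad \widehat\tau=N_\ell^{-1/2}\sum_{i\le k}a_iq_\ell(U_{(i)}),$$
where we used that the law of $\widehat\tau$ does not depend on $x$.

*Step 2: comparison with unweighted votes.* Let $S_j=\sum_{i\le j}q_\ell(U_{(i)})$, and define $U$ and $Z$ as in Proposition 7 with $k=j$. Given $U$, the mean of $S_j$ is
$$\sqrt{jnZ}\;r(0,U)\le\sqrt{jnZ\,\mathrm{eff}(0)},$$
and its variance is at most $j/U=nZ$. By (4) and $|\sqrt Z-1|\le|Z-1|$,
$$\mathbb E\big(S_j-\sqrt{jn\,\mathrm{eff}(0)}\big)_+\le3\sqrt n .$$
The $a_j$ are nonincreasing, so summation by parts gives
$$\mathbb E\big(\widehat\tau-H\sqrt{\alpha\,\mathrm{eff}(0)}\big)_+\le3a_1\sqrt\alpha\to0,\qquad H=\sum_{j\le k}(a_j-a_{j+1})\sqrt j .$$

*Step 3: the constant.* Let $\overline\Omega$ be the average of $\Omega_d$ over each of the $k$ cells. As $d,k\to\infty$, we have $\overline\Omega\to\log(1/v)$ in $L^3[0,1]$. Since $v^{-1/2}\in L^{3/2}[0,1]$,
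$$H=\frac1{\|\overline\Omega\|_2}\int_0^1\frac{\overline\Omega(v)}{2\sqrt v}\,dv\to\frac2{\sqrt2}=\sqrt2 .$$
The function $\mathcal L_f$ is nonincreasing and 1-Lipschitz. Multiplying its argument by $1+o(1)$ changes it by $o(1)$ uniformly, because $|z|\varphi(z)$ is bounded. The theorem follows. ∎

## E Proof of Corollary 6

Let $f=\operatorname{sign}\Pi$ and $R=f-c_\Pi\Pi$, where $c_\Pi=\mathbb E|\Pi|/\mathbb E\Pi^2$. Then $R$ is orthogonal to $\Pi$. We claim that it is orthogonal to every monomial of degree at most $\ell$.

Changing the signs of one column reverses $R$. A monomial correlated with $R$ must therefore have odd degree in each column, so it contains exactly one variable from each column. Changing two signs in one row preserves $R$, so these variables must lie in the same row. By symmetry among rows, all row products have the same inner product with $R$. These inner products sum to $\mathbb E[R\,\Pi]=0$, which proves the claim.

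Since $\Pi$ is harmonic of degree $\ell$, A.2 holds and $f_\ell=c_\Pi\Pi$. Thus A.5 holds as well.

Fix $\ell$ and write $X$ as a normalized Gaussian vector. The central limit theorem over rows shows that $\Pi(X)/\|\Pi\|_2$ converges in law to a standard normal $\xi$. By uniform integrability, $f_\ell(X)$ converges in law to $\sqrt{2/\pi}\,\xi$. Hence, for $\tau\ge0$,
$$\mathcal L_f(\tau)=\mathbb E\,\Phi(-\tau|f_\ell(X)|)\to\mathcal L(\tau):=\tfrac1\pi\operatorname{arccot}\big(\tau\sqrt{2/\pi}\big).$$
This limit does not depend on $\ell$.

Choose $\tau_0>1$ with $\mathcal L(\tau_0)<\varepsilon$ and $\mathcal L(\sqrt2/\tau_0)>1/2-\varepsilon$. Put $\gamma=(1-\tau_0^{-4}/2)\gamma_c$. By Theorem 3(ii), we can fix $\ell$ such that $\mathrm{PR}_\ell(d,\gamma)\le\tau_0^{-4}$ for all large $d$. Take
$$n=\lceil\tau_0^2N_\ell/\mathrm{eff}(\gamma)\rceil .$$
By Theorem 3(i), $\mathrm{eff}(\gamma)\ge\mathrm{eff}(0)$ stays bounded away from zero. So $n\asymp d^\ell$ and A.3 holds. Finally,
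$$n\,\mathrm{eff}(\gamma)/N_\ell\ge\tau_0^2,\qquad 2n\,\mathrm{eff}(0)/N_\ell\le2\tau_0^{-2}+o(1).$$
Corollary 2(i) and Theorem 5 now give the three error bounds. ∎
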